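\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\ridge}{\hat{\beta}_{\text{ridge}}}
\newcommand{\sred}{\sigma_{\text{red}}^{2}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{A Direct Proof of Asymptotic Normality for Ridge IV with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, I give a short proof of the main theorem of \citet{rajkumar}: with a weak instrument and a penalty proportional to the sample size, the ridge IV estimator is asymptotically normal. The original argument applies the Lindeberg--Feller theorem twice. The proof here quotes no central limit theorem and has no Lindeberg condition to check. It computes one second moment and expands one characteristic function. It needs only finite variances, and it covers intercepts, fixed or random instruments, and every penalty that grows faster than $\sqrt{n}$.
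\end{abstract}

\section{Introduction}

With a single instrument, the two-stage least squares (2SLS) estimator is a ratio of sample covariances, and a weak instrument puts its denominator near zero. The ridge IV estimator of \citet{rajkumar} adds a penalty $\lambda_n$ to that denominator. The main result of that paper, its Theorem 5.2, states that if the first-stage coefficient is $c/\sqrt{n}$ and $\lambda_n/n \rightarrow \lambda_0$, then
\begin{equation}
\label{eqn-target}
\sqrt{n}\,\ridge \dto \mathcal{N}\left( \frac{c\beta_1}{\lambda_0}, \frac{\sred}{\lambda_0^2} \right).
\end{equation}
Here $\beta_1$ is the structural coefficient and $\sred$ is the variance of the reduced-form error.

We prove (\ref{eqn-target}) directly from the model, with two simplifications. First, the penalty dominates the denominator, so a second moment is all we need to know about the first stage. Second, the noise in the numerator is a weighted sum of copies of one random variable. A single Taylor expansion therefore handles every summand, and the limit theory of general triangular arrays can be dropped.

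Section \ref{sec-lit} reviews earlier work and credits the ideas we use. Sections \ref{sec-model} and \ref{sec-ridge} set out the model, the estimator and the sampling assumptions. Section \ref{sec-main} contains the theorem and its whole proof. Section \ref{sec-understanding} compares the statement and the proof with the original ones, and Section \ref{sec-conclusion} sums up.

\section{Literature} \label{sec-lit}

The local-to-zero model of a weak first stage is due to \citet{staiger}. For ordinary regression, \citet{knight} derive limit laws of penalized estimators, and \citet{montiel} obtain a normal limit for ridge regression with a penalty of order $n$, taking a central limit theorem for the score as an assumption. \citet{sengupta} study an IV estimator with a data-driven ridge penalty under strong instruments.

\subsection{The existing proof}

The only earlier proof of (\ref{eqn-target}) that we know is that of \citet{rajkumar}. It has two stages.
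\begin{enumerate}
\item In the analysis of 2SLS (Theorem 5.1 there), the Lindeberg--Feller theorem is applied to the first stage and again to the reduced form. The Lindeberg condition is left unverified.
\item The two limits are combined by Slutsky's lemma.
\end{enumerate}

We keep the second stage and replace the first. The asymptotic normality of weighted sums with uniformly small weights is classical \citep{eicker, hajek}, and in regression it is usually deduced from the Lindeberg--Feller theorem \citep[Example 2.28]{vaart}. We instead insert the weights into the textbook characteristic-function proof of the iid central limit theorem, which goes back to L\'evy. That device is standard, as is the fact that a convergent mean square forces the weights to be small. Our contribution is the shorter route to (\ref{eqn-target}) that they provide.

\section{Model} \label{sec-model}

For $j = 1, \dots, n$, the outcome $Y_j$, the endogenous regressor $D_j$ and the instrument $Z_j$ satisfy
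\begin{align}
\label{model}
Y_j &= \beta_0 + \beta_1 D_j + \epsilon_j, \\
D_j &= \pi_0 + \frac{c}{\sqrt{n}} Z_j + \eta_j. \notag
\end{align}
The pairs $(\epsilon_j, \eta_j)$ form an iid sequence with mean zero and finite variances, independent of the instruments. The two errors within a pair may be dependent. We write
\[
u_j = \beta_1 \eta_j + \epsilon_j, \qquad \sred = E[u_j^2], \qquad \sigma_\eta^2 = E[\eta_j^2].
\]

\section{Ridge estimation} \label{sec-ridge}

Given a deterministic penalty $\lambda_n$, the ridge IV estimator is
\begin{equation}
\label{eqn-ridge}
\ridge = \frac{\sum_j (Z_j - m_n) Y_j}{\sum_j (Z_j - m_n) D_j + \lambda_n},
\end{equation}
with the value $0$ if the denominator vanishes. \citet{rajkumar} uses two versions, and we treat them together.
\begin{itemize}
\item In the \emph{centered} version, $m_n$ is the sample mean $\bar{Z}$. This is Equation (4) there, since also centering $Y_j$ and $D_j$ changes neither sum.
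\item In the \emph{uncentered} version, $m_n = 0$ and $\beta_0 = \pi_0 = 0$. The original proof is carried out for this version.
\end{itemize}

\subsection{Sampling assumptions on the instruments}

Let
\[
s_n = \frac{1}{n} \sum_{j=1}^n Z_j^2, \qquad q_n = \frac{1}{n} \sum_{j=1}^n (Z_j - m_n)^2.
\]

\begin{assumption}
\label{assumption-fixed}
$Z_1, Z_2, \dots$ is a nonrandom sequence for which $s_n$ and $q_n$ have finite limits. We set $q = \lim q_n$.
\end{assumption}

\begin{assumption}
\label{assumption-random}
$Z_1, Z_2, \dots$ is an iid sequence with $E[Z_1^2] < \infty$. We set $q = \operatorname{Var}[Z_1]$ in the centered version and $q = E[Z_1^2]$ in the uncentered one.
\end{assumption}

The original paper normalizes the scale of the instrument, which is the case $q = 1$.

\section{The Staiger--Stock limit} \label{sec-main}

Apart from Chebyshev's inequality, bounded convergence and, for random instruments, the strong law of large numbers, we use three general facts \citep[Chapter 2]{vaart}.
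\begin{itemize}
\item \emph{Taylor expansion.} If $E[u] = 0$ and $E[u^2] = \sigma^2 < \infty$, then $E[e^{ixu}] = 1 - \sigma^2 x^2/2 + o(x^2)$ as $x \rightarrow 0$.
\item \emph{L\'evy's continuity theorem.} If $E[e^{itX_n}] \rightarrow E[e^{itX}]$ for every real $t$, then $X_n \dto X$.
\item \emph{Slutsky's lemma.} If $X_n \dto X$, $a_n \rightarrow a$ and $R_n \pto 0$, then $(a_n + X_n)/(1 + R_n) \dto a + X$.
\end{itemize}

\begin{theorem}[Asymptotic normality of ridge IV with a weak instrument]
\label{thm-main}
In model (\ref{model}), let Assumption \ref{assumption-fixed} or Assumption \ref{assumption-random} hold, and let $\lambda_n / \sqrt{n} \rightarrow \infty$. Then
\[
\frac{\lambda_n}{\sqrt{n}}\, \ridge \dto \mathcal{N}\left( c \beta_1 q, \; \sred\, q \right).
\]
In particular, (\ref{eqn-target}) holds when $q = 1$ and $\lambda_n / n \rightarrow \lambda_0 > 0$.
\end{theorem}

\begin{proof}
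Take Assumption \ref{assumption-fixed} first, and put $w_j = (Z_j - m_n)/\sqrt{n}$. In both versions, $\sum_j w_j^2 = q_n$, $\sum_j w_j Z_j = \sqrt{n}\, q_n$ and $\beta_0 \sum_j w_j = \pi_0 \sum_j w_j = 0$. Substituting (\ref{model}) into (\ref{eqn-ridge}) gives
\begin{equation}
\label{eqn-identity}
\frac{\lambda_n}{\sqrt{n}}\, \ridge = \frac{c \beta_1 q_n + \sum_j w_j u_j}{1 + R_n},
\qquad
R_n = \frac{\sqrt{n}}{\lambda_n} \Big( c q_n + \sum_j w_j \eta_j \Big),
\end{equation}
unless $R_n = -1$. Since $E[R_n^2] = (n/\lambda_n^2)(c^2 q_n^2 + \sigma_\eta^2 q_n) \rightarrow 0$, we have $R_n \pto 0$, and the probability of that exception tends to zero.

Next, $Z_n^2/n = s_n - \frac{n-1}{n} s_{n-1} \rightarrow 0$, so $\max_{j \leq n} |Z_j| = o(\sqrt{n})$. As $|m_n| \leq \max_{j \leq n} |Z_j|$, it follows that $\max_{j \leq n} |w_j| \rightarrow 0$.

Taking the logarithm of the Taylor expansion, we can write $E[e^{ixu_1}] = \exp\{ -\sred x^2/2 + x^2 r(x) \}$ for $x$ near $0$, where $r(x) \rightarrow r(0) = 0$ as $x \rightarrow 0$. For fixed $t$ and large $n$, independence then gives
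\begin{equation}
\label{eqn-cf}
E\big[ e^{it \sum_j w_j u_j} \big]
= \exp\Big\{ -\frac{\sred\, q_n t^2}{2} + t^2 \sum_j w_j^2\, r(t w_j) \Big\}.
\end{equation}
The last sum has modulus at most $q_n \max_j |r(t w_j)| \rightarrow 0$. Hence $\sum_j w_j u_j \dto \mathcal{N}(0, \sred\, q)$ by the continuity theorem, and Slutsky's lemma applied to (\ref{eqn-identity}) proves the claim.

Under Assumption \ref{assumption-random}, the strong law shows that almost every realization of the instruments satisfies Assumption \ref{assumption-fixed} with the stated $q$. The errors are independent of the instruments, so the limit holds conditionally on the instruments, almost surely. Bounded convergence removes the conditioning.

Finally, multiplying by $n/\lambda_n \rightarrow 1/\lambda_0$ gives (\ref{eqn-target}).
\end{proof}

\section{Understanding the theorem} \label{sec-understanding}

Nothing in this section is needed for the proof.

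\subsection{Comparison with the original statement}

Theorem \ref{thm-main} makes explicit two conditions that (\ref{eqn-target}) requires. In the examples below we take $\sred > 0$.

The first condition is $\lambda_0 > 0$. The original statement allows $\lambda_0 \geq 0$, but its limit is undefined at $\lambda_0 = 0$, and no other limit law can replace it. For instance, with $\lambda_n = n^{3/4}$ and $q = 1$, Theorem \ref{thm-main} gives $n^{1/4} \ridge$ a nondegenerate normal limit, so $|\sqrt{n}\, \ridge| \pto \infty$.

The second condition is $q = 1$. For fixed instruments, the original paper writes its normalization as $s_n \rightarrow 1$. In the uncentered version this is exactly $q = 1$. In the centered version it must be read as applying to the demeaned instrument, since $Z_j \equiv 1$ has $s_n = 1$ but $\ridge = 0$. If $s_n \rightarrow 1$ and $\bar{Z} \rightarrow \mu$, Theorem \ref{thm-main} gives the correct limit, with $q = 1 - \mu^2$.

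The rate $\lambda_n/\sqrt{n} \rightarrow \infty$ cannot be lowered to $\lambda_n = \kappa \sqrt{n}$ with $\kappa > 0$ fixed. Take the uncentered version with $Z_j \equiv 1$, $c = \beta_1 = 0$ and independent standard normal errors. Then $\ridge$ is distributed as $G_1/(G_2 + \lambda_n/\sqrt{n})$, where $G_1$ and $G_2$ are independent standard normals. For $\lambda_n = \kappa\sqrt{n}$ this law does not depend on $n$, and it is not normal because its absolute mean is infinite. The absolute mean is infinite for every other penalty as well, so (\ref{eqn-target}) should be read as a statement about distributions and not about moments.

\subsection{Comparison with the original proof}

Any proof of (\ref{eqn-target}) must prove or quote the iid central limit theorem. Indeed, in the uncentered version with $Z_j \equiv 1$, $c = 0$, $\eta_j \equiv 0$ and $\lambda_n = n$, the statement reads
\[
\frac{1}{\sqrt{n}} \sum_j \epsilon_j \dto \mathcal{N}\big(0, E[\epsilon_1^2]\big).
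\]
For fixed instruments, our argument is the usual proof of this special case together with the identity (\ref{eqn-identity}), the second moment of $R_n$, the bound on the weights and Slutsky's lemma.

A completed version of the original proof also needs the substitution, the variance of the first stage, the bound on the weights and Slutsky's lemma. It must then verify the Lindeberg condition for both $w_j u_j$ and $w_j \eta_j$, and invoke the Lindeberg--Feller theorem for each. That theorem in turn rests on a truncation argument \citep[see][Section 3, for an elementary account]{chin}. Equation (\ref{eqn-cf}) and the bound that follows it are about as long as one verification of the Lindeberg condition, and they take the place of both verifications and of the theorem itself.

\section{Conclusion} \label{sec-conclusion}

We derived the weak-instrument limit of ridge IV from an exact identity, one second moment and one Taylor expansion, without passing through the asymptotics of 2SLS or a triangular-array central limit theorem. The argument shows that once the penalty grows faster than $\sqrt{n}$, ridge IV is to first order a deterministic multiple of the sample covariance between the outcome and the instrument. The theorem of \citet{rajkumar} is the case in which the penalty is proportional to $n$.

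\end{document}
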